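\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[headings]{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\bz}{\bar{\zeta}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{Short Squeezes in Equilibrium with Margin Risk and Recall Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 91G15; Secondary: 60G40, 91A16, 91A55}
\keywords{Short squeeze; Margin risk; Recall risk; Mean field game; Optimal stopping; Limits to arbitrage}

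\begin{abstract}
A short seller who covers his position pushes the stock price towards the margin barriers of the others. We study this feedback in a stopping game between a continuum of risk-neutral traders, who have sold at a common price and discount at a positive rate. Their collateral budgets have any bounded distribution, their loans are recalled according to any exogenous process, and the stock price is a non-degenerate It\^o process multiplied by a decreasing function of short interest. Margin calls can clear at several prices in such a market. We prove that in every equilibrium the traders stay ahead of the \emph{largest} margin cascade, whereas mechanical clearing selects the smallest. An equilibrium always exists. Its price is unique in all markets with a given price impact function if and only if that function has non-decreasing elasticity. With Brownian information and continuous recall, the price never jumps after time zero, however crowded the trade. For a geometric Brownian motion with market-wide recall at an exponential time, we obtain an explicit and sharp bound on how far short sellers can depress the price.
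\end{abstract}

\maketitle

\section{Introduction}
\label{Sec1}
A short sale can end against the wishes of the seller in two ways. The stock price may rise until he can no longer fund his margin calls, or the lender may recall the stock (see D'Avolio 2002). In either case he must buy. When many traders are short the same stock, their purchases raise its price, which exhausts the collateral of further traders, who must buy in turn. This cascade is known as a short squeeze.

Forced close-out has been recognised as a limit to arbitrage since Shleifer and Vishny (1997). Glover and Hulley (2019) measured its cost to an individual short seller. They solved an optimal stopping problem in which the collateral budget creates a knock-out barrier and recall occurs at an exponential time. Ekstr\"om and Wang (2022) treated a related problem with recall and an unknown drift. The stock price is exogenous in both studies. They therefore leave open the question that makes these frictions important: what do margin risk and recall risk do to the price itself?

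We answer this question for a market populated by short sellers of the Glover--Hulley type. There is a continuum of them, with a common sale price, a common positive discount rate, and any bounded distribution of collateral. Each covers once. Loans may be recalled one at a time, in waves, or all together. The stock price is $Y_tf(Q_t)$, where $Q$ is the outstanding short interest, $f$ is continuous and strictly decreasing, and $Y$ is an It\^o process whose drift rate, volatility and inverse volatility are bounded. The barriers are now hit by a price that the traders themselves create. In particular, a squeeze can apparently be self-fulfilling, since covering by everyone may raise the price enough to force everyone to cover. Our results are as follows.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item
In every equilibrium, the traders have at all times covered at least as much as the largest self-fulfilling cascade would require. The game is equivalent to one with explicit exogenous deadlines, determined by that cascade (Theorem~\ref{thm:Reduction}).
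\item
An equilibrium exists. Its price is unique if the elasticity of $f$ is non-decreasing, which covers linear, square-root and exponential price impact of any strength, or if all loans are recalled together (Theorem~\ref{thm:Main}). For every $f$ that violates the elasticity condition, there is a market with two equilibrium prices (Theorem~\ref{thm:Sharp}).
\item
If information arrives continuously between recall waves, then after time zero the price can jump only at a recall wave (Theorem~\ref{thm:Jumps}). Margin calls alone produce no jump.
\item
Suppose $Y$ is a geometric Brownian motion and all loans are recalled together at an independent exponential time. Then short sellers cannot depress the price by more than the value of the option to wait in the Glover--Hulley problem for the largest collateral budget, whatever their price impact. For an explicit class of collateral distributions, which includes identical budgets, we find the equilibrium price in closed form, and it shows that the bound is sharp (Theorem~\ref{thm:Explicit}).
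\end{enumerate}

The closest model of a short squeeze is the static one of Feinstein (2022). There, short sellers buy only what they are forced to buy, and the clearing price is discontinuous once short interest exceeds a threshold. The smallest cascade is also selected in dynamic models of contagion (see Delarue et al.\ 2022). Results (i) and (iii) show that anticipation reverses this selection and removes the discontinuity. Zimbidis and Sircar (2026) price a squeeze in futures markets, taking the position imbalance as given. Bernardo and Welch (2004) and Morris and Shin (2004) study pre-emptive liquidation in models with few trading dates, and the latter obtain uniqueness from private information about loss limits. All information is public in our model.

Mathematically, ours is a mean field game of optimal stopping with common noise (see Carmona et al.\ 2017; Nutz 2018). Existence on a given probability space has been established for such games under complementarity assumptions (Carmona et al.\ 2017; He et al.\ 2023), and for common noise generated by a countable partition (Ferrari and Pajola 2025). Cosso et al.\ (2026) prove uniqueness under a Lasry--Lions condition, without common noise. These results do not apply here, because the set of stopping times available to a trader depends on what the others do.

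Several of the ideas we use have older sources. That a foreseeable price jump cannot survive in equilibrium is the argument of Krugman (1979), and Frankel and Pauzner (2000) showed that Brownian shocks can eliminate multiplicity. Our explicit solution exhibits the rent equalisation of Fudenberg and Tirole (1985), which Anderson et al.\ (2017) studied for a continuum of players in a deterministic setting. The existence proof is a form of Perron's method (see Ishii 1987).

Section~\ref{Sec2} formulates the game, and Section~\ref{Sec3} reduces it to a simpler one. Section~\ref{Sec4} constructs a candidate equilibrium for the simpler game and verifies it. Section~\ref{Sec5} returns to the original game and settles the questions of uniqueness and price jumps. Section~\ref{Sec6} contains the comparative statics and the explicit solution.

\section{Crowded Short Selling as a Stopping Game}
\label{Sec2}
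\subsection{Modelling the stock price and the lending market}
Let $B$ be a Brownian motion on a filtered probability space $(\Omega,\F,\mathfrak{F},\P)$, where $\mathfrak{F}=(\F_t)_{t\geq0}$ satisfies the usual conditions. The filtration represents public information, and may contain signals that are irrelevant to payoffs. Stopping times take values in $[0,\infty]$. In the absence of short interest, the stock price would satisfy
\begin{equation*}
\d Y_t=\mu_tY_t\,\d t+\sigma_tY_t\,\d B_t.
\end{equation*}
Here $Y_0>0$ is bounded and $\F_0$-measurable, $\mu$ and $\sigma>0$ are progressively measurable, and $\mu$, $\sigma$ and $1/\sigma$ are bounded. We need only two properties of this process.

\begin{lemma}
\label{lem:Y}
The following hold on $\{\theta<\infty\}$, with constants that do not depend on the stopping time $\theta$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item
For each $\varepsilon\in(0,1)$ there is a $\delta\in(0,\varepsilon)$ such that, with $\F_\theta$-conditional probability at least $1-\varepsilon$, the process $Y$ reaches $(1+\delta)Y_\theta$ during $[\theta,\theta+\delta]$ and stays above $(1-\varepsilon)Y_\theta$ throughout that interval.
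\item
There is an $\varepsilon_1\in(0,1)$ such that, with $\F_\theta$-conditional probability at least $1/2$, the process $Y$ stays above $\varepsilon_1Y_\theta$ throughout $[\theta,\theta+1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the Dambis--Dubins--Schwarz theorem, $|\ln(Y_{\theta+s}/Y_\theta)-\beta_{T(s)}|\leq Cs$, where $\beta$ is a Brownian motion independent of $\F_\theta$, the continuous time change satisfies $s/C\leq T(s)\leq Cs$, and $C$ is a constant. This gives (b). Part (a) follows because the maximum of $\beta$ over $[0,\delta/C]$ and its minimum over $[0,C\delta]$ both scale like $\sqrt{\delta}$.
\end{proof}

When the short interest is $q\in[0,1]$, the stock trades at $Y_tf(q)$. The \emph{price impact function} $f:[0,1]\to(0,1]$ is continuous and strictly decreasing, with $f(0)=1$.

Recall is described by an adapted, right-continuous, non-increasing process $R$ with values in $[0,1]$, where $R_t$ is the fraction of loans not recalled by time $t$. We set $R_{0-}\coloneqq1$. The recall time of an individual loan is
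\begin{equation*}
\rho\coloneqq\inf\{t\geq0\,|\,R_t\leq\chi\},
\end{equation*}
where $\chi$ is uniform on $(0,1)$ and independent of $\F_\infty$. Thus $\{\rho>t\}=\{\chi<R_t\}$. No loans remain after $\rho_0\coloneqq\inf\{t\geq0\,|\,R_t=0\}$. Independent recalls at rate $\lambda$ correspond to $R_t=\e^{-\lambda t}$, and a \emph{market-wide recall} corresponds to $R_t=\ind{\{t<\rho_0\}}$. We call any jump of $R$ a \emph{recall wave}.

\subsection{Equilibrium among the short sellers}
Each trader $u\in(0,1)$ has sold one share at the price $\kappa>0$, and discounts at the rate $r>0$. His collateral budget is $c(u)$, where $c:(0,1]\to[0,\infty)$ is non-decreasing and left-continuous. In other words, $c$ is the quantile function of a bounded distribution. His margin barrier is $b(u)\coloneqq\kappa+c(u)$. A \emph{market} consists of the filtered probability space together with $(Y,R,f,\kappa,c,r)$, and the assumptions above are in force throughout.

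A \emph{profile} is a family $(\tau_u)_{u\in(0,1)}$ of stopping times that is jointly measurable for the completed product measure. (This is automatic if $\tau_u$ is non-decreasing in $u$.) Trader $u$ covers at $\tau_u$, unless his loan is recalled first. The profile determines the right-continuous processes
\begin{equation*}
A_t\coloneqq\operatorname{Leb}\{u\,|\,\tau_u\leq t\},\qquad Q_t\coloneqq R_t(1-A_t)\qquad\text{and}\qquad X_t\coloneqq Y_tf(Q_t),
\end{equation*}
where $Q$ is the short interest and $X$ is the stock price. It is convenient to write
\begin{equation*}
p_t(a)\coloneqq Y_tf\bigl(R_t(1-a)\bigr),
\end{equation*}
for $a\in[0,1]$, so that $X_t=p_t(A_t)$. Trader $u$ cannot keep his position beyond
\begin{equation*}
\zeta_u\coloneqq\inf\{t\geq0\,|\,X_t\geq b(u)\}\wedge\rho_0.
\end{equation*}
Taking $X$ as given, he solves
\begin{equation}
\label{eq:Problem}
\sup_{\eta\leq\zeta_u}\E\Bigl(\e^{-r(\eta\wedge\rho)}\bigl(\kappa-X_{\eta\wedge\rho}\bigr)\Bigr)
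\end{equation}
over stopping times $\eta$. The profile is an \emph{equilibrium} if, for almost every $u$, the time $\tau_u$ satisfies $\tau_u\leq\zeta_u$ and solves \eqref{eq:Problem}. Note that traders who cover at the same instant all pay the price that prevails after their purchases.

When a property holds for almost every trader, we call the traders who have it \emph{regular}, and we write $\mathcal{D}$ for a countable dense set of them. Payoffs are only ever evaluated up to $\inf\{t\geq0\,|\,f(1)Y_t\geq b(1)\}$. Prices are bounded until then, so integrability is never an issue, and discounted prices are set to zero at infinity.

\subsection{The cost of waiting}
Averaging over $\chi$ shows that \eqref{eq:Problem} amounts to minimising $\E(Z_\eta)$, where
\begin{equation*}
Z_t\coloneqq\int_{[0,t]}\e^{-rs}(X_s-\kappa)\,(-\d R_s)+R_t\e^{-rt}(X_t-\kappa).
\end{equation*}
Since $Y$ is continuous and $Q$ is non-increasing, $X$ has no downward jumps. Consequently,
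\begin{equation}
\label{eq:Z}
\Delta Z_t=R_{t-}\e^{-rt}\Delta X_t\geq0\qquad\text{and}\qquad|Z_t-Z_s|\leq CR_s\e^{-rs},
\end{equation}
for $0\leq s<t$ and some constant $C$. For stopping times $\theta$ and $\eta$, put $D\coloneqq\eta\wedge\rho-\theta$. On $\{\theta\leq\eta,\,\theta<\rho_0\}$, the cost of waiting from $\theta$ until $\eta$ is
\begin{equation*}
W^X(\theta,\eta)\coloneqq\frac{1}{R_\theta}\E\Bigl(\ind{\{\chi<R_\theta\}}\bigl(\e^{-rD}X_{\theta+D}+\kappa(1-\e^{-rD})\bigr)\,\Big|\,\F_\theta\Bigr).
\end{equation*}
This quantity is increasing in $X$, and it satisfies
\begin{equation}
\label{eq:ZW}
\E(Z_\eta-Z_\theta\,|\,\F_\theta)=R_\theta\e^{-r\theta}\bigl(W^X(\theta,\eta)-X_\theta\bigr).
\end{equation}
Suppose $\tau$ minimises $\E(Z_\eta)$ subject to some deadline $\eta\leq\zeta$, where $\zeta\leq\rho_0$. By modifying $\tau$ on events in $\F_\theta$ and $\F_\tau$, respectively, we obtain
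\begin{subequations}
\begin{align}
\label{eq:Opt1}
W^X(\theta,\tau)&\leq X_\theta\quad\text{on $\{\theta<\tau\}$, for every stopping time $\theta$},\\
\label{eq:Opt2}
W^X(\tau,\eta)&\geq X_\tau\quad\text{on $\{\tau<\eta\}$, for every stopping time $\eta\leq\zeta$}.
\end{align}
\end{subequations}

A profile is \emph{sorted} if $\tau_u=\inf\{t\geq0\,|\,A_t\geq u\}$ for all $u$, so that traders with less collateral cover first. The next lemma shows that sorted profiles account for all equilibrium prices.

\begin{lemma}
\label{lem:Sort}
If $(\tau_u)$ is an equilibrium, then $\tilde{\tau}_u\coloneqq\inf\{t\geq0\,|\,A_t\geq u\}$ defines a sorted equilibrium with the same price, and $\tilde{\tau}_u\leq\zeta_u$ for every $u$.
\end{lemma}
\begin{proof}
Both profiles have the distribution function $A$, so they generate the same $X$ and $Z$, and $\int_0^1Z_{\tilde{\tau}_u}\,\d u=\int_0^1Z_{\tau_u}\,\d u$. Almost every $v\leq u$ satisfies $\tau_v\leq\zeta_v\leq\zeta_u$, whence $\tilde{\tau}_u\leq\zeta_u$. It follows that $\E(Z_{\tilde{\tau}_u})\geq\E(Z_{\tau_u})$ for almost every $u$. The two sides have the same integral, so they agree almost everywhere.
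\end{proof}

\section{A Simpler Stopping Game}
\label{Sec3}
\subsection{The largest margin cascade}
Freeze the market at time $t$. A level $a\in[0,1]$ \emph{clears} if $a=\operatorname{Leb}\{u\,|\,b(u)\leq p_t(a)\}$, meaning that covering by the weakest $a$ traders produces a price that forces precisely those traders to cover. Since $b$ is non-decreasing and left-continuous, the largest clearing level is
\begin{equation*}
\ell_t\coloneqq\max\{v\in(0,1]\,|\,p_t(v)\geq b(v)\},
\end{equation*}
with $\max\emptyset\coloneqq0$. There may be many others. For example, if $b$ is constant and $R\equiv1$, then both $0$ and $1$ clear when $b\leq Y_t<b/f(1)$. Traders who act only when forced would hold on until $Y$ reaches $b/f(1)$, and the price would then jump from $b$ to $b/f(1)$.

Define the deadlines
\begin{equation*}
\bz_u\coloneqq\inf\{t\geq0\,|\,\ell_t\geq u\}\wedge\rho_0=\inf\{t\geq0\,|\,\xi^u_t\geq1\}\wedge\rho_0,
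\qquad\text{where}\qquad
\xi^u_t\coloneqq\max_{v\in[u,1]}\frac{p_t(v)}{b(v)}.
\end{equation*}
They are non-decreasing in $u$ and do not depend on the profile. The process $\xi^u$ is the product of $Y$ and a continuous non-increasing function of $R$, so it is right-continuous and has no downward jumps. In the \emph{simpler game}, trader $u$ minimises $\E(Z_\eta)$ subject to $\eta\leq\bz_u$, instead of $\eta\leq\zeta_u$.

\subsection{Fixing the close-out deadlines}
The following lemma says that nobody stays until the largest cascade has passed him. The idea is to examine a trader at the moment when he is most exposed. A small rise in $Y$ is then almost certain to remove him at a much higher price, so he would rather have left already.

\begin{lemma}
\label{lem:Safe}
In a sorted equilibrium, $\tau_u\leq\bz_u$ for every $u\in(0,1)$.
\end{lemma}
\begin{proof}
Fix a regular trader $u$, and let
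\begin{equation*}
m\coloneqq\esssup\,\sup_{t<\tau_u}\frac{p_t(u)}{b(u)}<\infty,
\end{equation*}
with $\sup\emptyset\coloneqq0$. We first show that $m\leq1$. Suppose $m>1$. Take $\varepsilon$ and $\delta$ as in Lemma~\ref{lem:Y}(a), and set
\begin{equation*}
\theta\coloneqq\inf\bigl\{t\geq0\,\big|\,p_t(u)>mb(u)/(1+\delta/2)\bigr\}.
\end{equation*}
The event $\{\theta<\tau_u\}$ has positive probability, and we work on it. Since $\tau_u\leq\zeta_u$, we have $X_\theta<b(u)$, so that
\begin{equation}
\label{eq:Exposure}
p_\theta(u)\geq\frac{mb(u)}{1+\delta/2}\geq\frac{m}{1+\varepsilon}X_\theta.
\end{equation}
Let $G$ be the event described in Lemma~\ref{lem:Y}(a). On $G$, the process $p(u)$ exceeds $mb(u)$ at some time in $[\theta,\theta+\delta]$. The definition of $m$ therefore forces $\tau_u\leq\theta+\delta$ there.

On $G\cap\{\chi<R_\theta\}$ we have $X_{\tau_u\wedge\rho}\geq(1-\varepsilon)X_\theta$, because $Q$ is non-increasing. If in addition $\chi\leq(1-u)R_\theta$, then $Q_{\tau_u\wedge\rho}\leq(1-u)R_\theta$, because $A_{\tau_u}\geq u$ and $R_\rho\leq\chi$. In that case $X_{\tau_u\wedge\rho}\geq(1-\varepsilon)p_\theta(u)$. Since $\chi$ is independent of $\F_\infty$, it follows from \eqref{eq:Opt1} and \eqref{eq:Exposure} that
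\begin{equation*}
X_\theta\geq W^X(\theta,\tau_u)\geq(1-\varepsilon)^2\e^{-r\varepsilon}\biggl(u+(1-u)\frac{m}{1+\varepsilon}\biggr)X_\theta.
\end{equation*}
This is false for small $\varepsilon$. Hence, almost surely,
\begin{equation}
\label{eq:Safe}
p_t(w)\leq b(w),\qquad\text{for all $w\in\mathcal{D}$ and all $t<\tau_w$}.
\end{equation}

Now let $u$ be arbitrary. Since $\tau_u\leq\rho_0$, it suffices to consider the event $\{\bz_u<\rho_0\}$, on which $p_{\bz_u}(v)\geq b(v)$ for some $v\geq u$. By Lemma~\ref{lem:Y}(a), there are almost surely times $t>\bz_u$, arbitrarily close to $\bz_u$, with $Y_t>Y_{\bz_u}$. At such a time, $p_t(w)>b(v)\geq b(w)$ for all $w<v$ close enough to $v$. Then \eqref{eq:Safe} gives $A_t\geq v\geq u$. Letting $t\downarrow\bz_u$ completes the proof.
\end{proof}

\begin{theorem}
\label{thm:Reduction}
A sorted profile is an equilibrium if and only if, for almost every $u$, the time $\tau_u$ satisfies $\tau_u\leq\bz_u$ and minimises $\E(Z_\eta)$ over all stopping times $\eta\leq\bz_u$. In particular, every equilibrium satisfies $A_t\geq\ell_t$ for all $t\geq0$, almost surely.
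\end{theorem}
\begin{proof}
Suppose the stated condition holds, and let $u$ be regular. For $t<\tau_u$ we have $t<\bz_u$, so $R_t>0$ and $X_t\leq p_t(u)<b(u)$. Thus $\tau_u\leq\zeta_u$. On $\{\bz_u<\rho_0\}$, put $v\coloneqq\ell_{\bz_u}\geq u$. Every $w\in\mathcal{D}$ with $w<v$ satisfies $\tau_w\leq\bz_w\leq\bz_u$. Hence $A_{\bz_u}\geq v$, and $X_{\bz_u}\geq p_{\bz_u}(v)\geq b(v)\geq b(u)$. This shows that $\tau_u\leq\zeta_u\leq\bz_u$, so $\tau_u$ solves \eqref{eq:Problem}.

Conversely, consider a sorted equilibrium and a regular trader $u$. By Lemma~\ref{lem:Safe}, we need only show that $\E(Z_\eta)\geq\E(Z_{\tau_u})$ whenever $\eta\leq\bz_u$. Such a time may be infeasible for trader $u$, so we divide it into pieces that are feasible for stronger traders. Given $\delta\in(0,1)$, assume at first that
\begin{equation*}
\eta\leq\bz^\delta_u\coloneqq\inf\{t\geq0\,|\,\xi^u_t\geq1-\delta\}\wedge\rho_0.
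\end{equation*}
Choose regular traders $u=u_0<\dots<u_n$, and put $u_{n+1}\coloneqq1$ and $\tau_{u_{n+1}}\coloneqq\infty$. Since $\ln f$ is uniformly continuous, we can arrange that $(1-\delta)p_t(u_{k+1})\leq p_t(u_k)$ for all $k$ and $t$. For $t<\eta\wedge\tau_{u_{k+1}}$, we then have
\begin{equation*}
X_t\leq p_t(u_{k+1})\leq\frac{p_t(u_k)}{1-\delta}<b(u_k).
\end{equation*}
Therefore $\eta_k\coloneqq\tau_{u_k}\vee(\eta\wedge\tau_{u_{k+1}})\leq\zeta_{u_k}$, and the optimality of $\tau_{u_k}$ gives
\begin{equation*}
0\leq\E\bigl(Z_{\eta_k}-Z_{\tau_{u_k}}\bigr)=\E\bigl(Z_{\eta\wedge\tau_{u_{k+1}}}-Z_{\eta\wedge\tau_{u_k}}\bigr).
\end{equation*}
Summing over $k$, and using the optimality of $\tau_u$ once more, we get $\E(Z_\eta)\geq\E(Z_{\eta\wedge\tau_u})\geq\E(Z_{\tau_u})$.

For a general $\eta\leq\bz_u$, apply this inequality to $\eta\wedge\bz^\delta_u$ and let $\delta\downarrow0$. Neither $\xi^u$ nor $Z$ has downward jumps, so $\bz^\delta_u\uparrow\bz_u$ and $\lim_{\delta\downarrow0}Z_{\eta\wedge\bz^\delta_u}\leq Z_\eta$. Bounded convergence gives the result. The final assertion follows from Lemmas~\ref{lem:Sort} and~\ref{lem:Safe}, applied to rational $u$.
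\end{proof}

A self-fulfilling cascade is thus never available in equilibrium, since $p_t(a)<b(a)$ for every $a>A_t$. Moreover, the whole short interest has gone by the time $Y$ reaches $b(1)$, however far below $Y$ the short sellers could have held the price by staying together.

\section{Solution and Verification for the Simpler Game}
\label{Sec4}
\subsection{Constructing a candidate equilibrium}
Covering by other traders raises future prices, which is a reason to cover early. This suggests looking for the earliest profile in which nobody covers too soon. Call a profile \emph{defensible} if $\tau_u$ is non-decreasing in $u$ and, for almost every $u$ and every stopping time $\eta\leq\bz_u$,
\begin{equation}
\label{eq:Defensible}
p_{\tau_u}(u)\leq W^X(\tau_u,\eta)\qquad\text{on $\{\tau_u<\eta\}$}.
\end{equation}
The inequality persists if $X$ is replaced by a larger process. Every sorted equilibrium is defensible, by Theorem~\ref{thm:Reduction} and \eqref{eq:Opt2}.

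\begin{lemma}
\label{lem:Max}
There is a sorted defensible profile $(\tau^*_u)$ such that $A\leq A^*$ for every defensible profile. It satisfies $\tau^*_u\leq\bz_u$ for all $u$.
\end{lemma}
\begin{proof}
If $(\tau^1_u)$ and $(\tau^2_u)$ are defensible, then so is $(\tau^1_u\wedge\tau^2_u)$. Indeed, its price is $X^1\vee X^2$, and we may use \eqref{eq:Defensible} for the first profile on $\{\tau^1_u\leq\tau^2_u\}$ and for the second elsewhere.

Next, let defensible profiles $(\tau^n_u)$ decrease to $(\tau_u)$, so that $X\geq X^n$. For almost every $u$, every $\eta\leq\bz_u$ and every $G\in\F_{\tau_u}$, \eqref{eq:Defensible} gives
\begin{equation*}
\E\Bigl(\ind{G\cap\{\tau^n_u<\eta\wedge\rho\}}\Bigl(\e^{-r(\eta\wedge\rho)}(X_{\eta\wedge\rho}-\kappa)-\e^{-r\tau^n_u}\bigl(p_{\tau^n_u}(u)-\kappa\bigr)\Bigr)\Bigr)\geq0.
\end{equation*}
By right-continuity and bounded convergence, the same holds with $\tau_u$ in place of $\tau^n_u$. So the limit is defensible.

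The profile $(\bz_u)$ is vacuously defensible. Choose a sequence of defensible profiles along which $\E(\int_0^\infty\e^{-t}A_t\,\d t)$ tends to its supremum, take successive minima, and pass to the limit. The result is a defensible profile $(\tau^*_u)$ attaining the supremum. Its minimum with any other defensible profile is defensible, so $A\vee A^*=A^*$, by right-continuity.

Finally, replace $\tau^*_u$ by $\sup_{v<u}\tau^*_v=\inf\{t\geq0\,|\,A^*_t\geq u\}$. The two agree almost surely, except at the countably many discontinuities of $u\mapsto\E(\e^{-\tau^*_u})$, so the profile remains defensible. Comparison with $(\bz_u)$ gives $\tau^*_u\leq\bz_u$.
\end{proof}

\subsection{Verifying the candidate equilibrium}
For the rest of this section, $\tau_u$, $A$, $X$ and $Z$ refer to the profile in Lemma~\ref{lem:Max}. We check first that nobody gains by covering later.

\begin{lemma}
\label{lem:Later}
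For almost every $u$ and every stopping time $\eta\leq\bz_u$, we have $\E(Z_{\eta\wedge\tau_u})\leq\E(Z_\eta)$.
\end{lemma}
\begin{proof}
By \eqref{eq:ZW}, it suffices to show that $X_{\tau_u}\leq W^X(\tau_u,\eta)$ on $\{\tau_u<\eta\}$. Where $A_{\tau_u}=u$, this is \eqref{eq:Defensible}. Elsewhere, every $v\in\mathcal{D}\cap(u,A_{\tau_u})$ satisfies $\tau_v=\tau_u$ and $\eta\leq\bz_v$, so that $p_{\tau_u}(v)\leq W^X(\tau_u,\eta)$. Now let $v\uparrow A_{\tau_u}$.
\end{proof}

To show that nobody gains by covering earlier, fix $u$ and define
\begin{equation*}
\widehat{Z}_t\coloneqq Z_t+R_t\e^{-rt}\bigl(p_t(A_t\vee u)-X_t\bigr).
\end{equation*}
This would be the cost process of trader $u$ if all weaker traders were served ahead of him whenever he tried to cover. Note that $\widehat{Z}\geq Z$, with equality from $\tau_u$ onwards. The process $\widehat{Z}_{\cdot\wedge\bz_u}$ is bounded, adapted, c\`adl\`ag and continuous at infinity. It therefore has a lower Snell envelope, which is a bounded right-continuous submartingale $K\leq\widehat{Z}_{\cdot\wedge\bz_u}$ with
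\begin{equation}
\label{eq:Snell}
\E(K_0)=\inf_{\eta\leq\bz_u}\E(\widehat{Z}_\eta)
\end{equation}
(see Dellacherie and Meyer 1982, Appendix~I). The maximality of our profile forces $K$ to lie below the true cost as well.

\begin{lemma}
\label{lem:Bump}
We have $K\leq Z$ on $[0,\bz_u]$.
\end{lemma}
\begin{proof}
The inequality holds at $\bz_u$, because $\tau_u\leq\bz_u$. For $t<\bz_u$, define
\begin{equation*}
k_t\coloneqq X_t+\frac{\e^{rt}}{R_t}(K_t-Z_t)\leq p_t(A_t\vee u).
\end{equation*}
We must show that $k\leq X$. Consider the profile given by $\tau'_v\coloneqq\tau_v$ for $v>u$, and by
\begin{equation*}
\tau'_v\coloneqq\tau_v\wedge\inf\{t<\bz_u\,|\,p_t(v)<k_t\}
\end{equation*}
for $v\leq u$. It is non-decreasing in $v$, and its price satisfies $X'\geq X$. If $k_t>X_t$, then $k_t=p_t(w)$ for some $w\in(A_t,u]$, and every $v<w$ has $\tau'_v\leq t$. Hence $X'\geq k$ on $[0,\bz_u)$. By Lemma~\ref{lem:Max}, it is now enough to prove that the new profile is defensible, since then $X'=X$.

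Let $\eta\leq\bz_v$. On $\{\tau'_v=\tau_v\}$, condition \eqref{eq:Defensible} is inherited from the original profile. So let $v\leq u$, put $\theta\coloneqq\tau'_v$, and work on $\{\theta<\tau_v\wedge\eta\}$. There $p_\theta(v)\leq k_\theta$, by right-continuity. Moreover,
\begin{equation*}
K_\eta\leq Z_\eta+R_\eta\e^{-r\eta}(X'_\eta-X_\eta),
\end{equation*}
because $k\leq X'$ before $\bz_u$ and $K\leq Z$ at $\bz_u$. The submartingale property and \eqref{eq:ZW} give
\begin{align*}
R_\theta\e^{-r\theta}(k_\theta-X_\theta)=K_\theta-Z_\theta
&\leq\E\bigl(Z_\eta-Z_\theta+R_\eta\e^{-r\eta}(X'_\eta-X_\eta)\,\big|\,\F_\theta\bigr)\\
&\leq R_\theta\e^{-r\theta}\bigl(W^{X'}(\theta,\eta)-X_\theta\bigr).
\end{align*}
In the last step, the term involving $X'_\eta-X_\eta$ is the contribution of $\{\rho>\eta\}$ to the difference between $W^{X'}$ and $W^X$, and the remaining contribution is non-negative. Thus $p_\theta(v)\leq W^{X'}(\theta,\eta)$, as required.
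\end{proof}

\begin{theorem}
\label{thm:Verify}
For almost every $u$, the time $\tau^*_u$ minimises $\E(Z_\eta)$ over all stopping times $\eta\leq\bz_u$.
\end{theorem}
\begin{proof}
On each path, only countably many levels have the form $A_{t-}$ with $t$ a jump time of $Z$. By Fubini's theorem, almost every $u$ therefore has the following property: almost surely, $Z$ is continuous at $\tau_u$ if $0<\tau_u<\infty$ and $A_{\tau_u-}=u$. Fix such a $u$, for which Lemma~\ref{lem:Later} also holds.

By Lemma~\ref{lem:Bump}, $\E(K_0)\leq\E(Z_\eta)$ for every $\eta\leq\bz_u$. Let $(\eta_n)$ be a minimising sequence in \eqref{eq:Snell}. Since $Z\leq\widehat{Z}$, it follows that $\E(Z_{\eta_n})\to\E(K_0)$ and that $\widehat{Z}_{\eta_n}-Z_{\eta_n}\to0$ in $L^1$. After passing to a subsequence, the latter convergence is almost sure. We claim that
\begin{equation}
\label{eq:Claim}
Z_{\eta_n\wedge\tau_u}\to Z_{\tau_u}\qquad\text{almost surely}.
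\end{equation}
Fix a path. It suffices to consider subsequences along which $\eta_n<\tau_u$, $\eta_n\to t\in[0,\infty]$, and $R_{\eta_n}\e^{-r\eta_n}$ converges. If the last limit is zero, \eqref{eq:Claim} follows from \eqref{eq:Z}. Otherwise $t<\infty$ and $R_{\eta_n}$ is bounded away from zero, so that
\begin{equation*}
f\bigl(R_{\eta_n}(1-u)\bigr)-f\bigl(R_{\eta_n}(1-A_{\eta_n})\bigr)\to0.
\end{equation*}
As $f$ is continuous and strictly decreasing, $A_{\eta_n}\to u$. But $A<u$ before $\tau_u$, so $t=\tau_u$ and $A_{\tau_u-}=u$. Then $Z$ is continuous at $\tau_u$, and \eqref{eq:Claim} follows again.

Finally, bounded convergence and Lemma~\ref{lem:Later} give
\begin{equation*}
\E(Z_{\tau_u})=\lim_{n\to\infty}\E(Z_{\eta_n\wedge\tau_u})\leq\lim_{n\to\infty}\E(Z_{\eta_n})=\E(K_0)\leq\E(Z_\eta),
\end{equation*}
for every $\eta\leq\bz_u$.
\end{proof}

\section{The Solution to the Short Selling Game}
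\label{Sec5}
\subsection{Existence and uniqueness of the equilibrium price}
We say that $f$ has \emph{non-decreasing elasticity} if $x\mapsto\ln f(\e^x)$ is concave on $(-\infty,0]$. For differentiable $f$, this means that $-qf'(q)/f(q)$ is non-decreasing. In general, it is equivalent to
\begin{equation}
\label{eq:Elasticity}
\frac{f(\vartheta q_1)}{f(\vartheta q_2)}\leq\frac{f(q_1)}{f(q_2)},\qquad\text{for all $0<q_1<q_2\leq1$ and $0<\vartheta<1$}.
\end{equation}
For any $\alpha>0$, examples include $1-\gamma q^\alpha$ with $\gamma\in(0,1)$, as well as $\e^{-\gamma q^\alpha}$ and $(1+\gamma q)^{-\alpha}$ with $\gamma>0$. The condition says that a proportional recall cannot widen the relative price gap between two levels of short interest.

\begin{theorem}
\label{thm:Main}
In every market, the profile $(\tau^*_u)$ is an equilibrium, and its price $X^*$ dominates the price of every other equilibrium. If $f$ has non-decreasing elasticity, or if $R$ takes only the values $0$ and $1$, then every equilibrium has the price $X^*$.
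\end{theorem}
\begin{proof}
The first statement follows from Theorems~\ref{thm:Reduction} and~\ref{thm:Verify}, together with Lemmas~\ref{lem:Sort} and~\ref{lem:Max}. For the second, let $(\tau_u)$ be a sorted equilibrium with price $X$. Then $A\leq A^*$ and $\tau^*_u\leq\tau_u\leq\bz_u$. Define
\begin{equation*}
g_t\coloneqq\frac{X^*_t}{X_t}\in\bigl[1,1/f(1)\bigr]\qquad\text{and}\qquad N(a)\coloneqq\esssup\,\sup\{g_t\,|\,t\geq0,\,A_t\geq a\},
\end{equation*}
with $\sup\emptyset\coloneqq1$. Suppose that $\Gamma\coloneqq N(0)>1$. Put $\Gamma_0\coloneqq(1+\Gamma)/2$, and choose $\delta\in(0,1)$ so that $f(q')\leq\Gamma_0f(q)$ whenever $|q-q'|\leq2\delta$. Then $N(1-\delta)\leq\Gamma_0<\Gamma$. We shall show that
\begin{equation}
\label{eq:Induction}
N(a)<\Gamma\qquad\text{implies}\qquad N(a-\delta)<\Gamma,
\end{equation}
for all $a\in(0,1)$. Finitely many applications then give the contradiction $N(0)<\Gamma$.

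Assume that $N(a)<\Gamma$, and put $\gamma\coloneqq\Gamma-\max\{\Gamma_0,N(a)\}\in(0,\Gamma-1)$. Let $u>a$ be regular for both equilibria, and write $\theta\coloneqq\tau^*_u$. We first bound $g_\theta$. On $\{\theta=\tau_u<\infty\}$ we have $g_\theta\leq N(a)\leq\Gamma-\gamma$. On $\{\theta<\tau_u\}$, Theorem~\ref{thm:Reduction} allows us to apply \eqref{eq:Opt2} to the starred equilibrium and \eqref{eq:Opt1} to the other one. With $D\coloneqq\tau_u\wedge\rho-\theta$, this yields
\begin{equation}
\label{eq:Gap}
\begin{split}
\Gamma X_\theta-X^*_\theta&\geq\Gamma W^X(\theta,\tau_u)-W^{X^*}(\theta,\tau_u)\\
&=\frac{1}{R_\theta}\E\Bigl(\ind{\{\chi<R_\theta\}}\bigl(\e^{-rD}(\Gamma-g_{\theta+D})X_{\theta+D}+(\Gamma-1)\kappa(1-\e^{-rD})\bigr)\,\Big|\,\F_\theta\Bigr).
\end{split}
\end{equation}
The integrand is non-negative. Suppose that $\chi\leq\delta R_\theta$ and $D<\infty$. If $\theta+D=\rho$, both short interests are at most $R_\rho\leq\delta$, so $g_{\theta+D}\leq\Gamma_0$. If $\theta+D=\tau_u$, then $g_{\theta+D}\leq N(a)$. In either case $\Gamma-g_{\theta+D}\geq\gamma$.

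Now intersect $\{\chi\leq\delta R_\theta\}$ with the event in Lemma~\ref{lem:Y}(b), and distinguish $D\leq1$ from $D>1$. The integrand in \eqref{eq:Gap} is then at least
\begin{equation*}
\gamma\min\bigl\{\e^{-r}f(1)\varepsilon_1Y_\theta,\,\kappa(1-\e^{-r})\bigr\}\geq\gamma C_1X_\theta,
\qquad
C_1\coloneqq\min\biggl\{\e^{-r}f(1)\varepsilon_1,\frac{\kappa(1-\e^{-r})}{b(1)}\biggr\},
\end{equation*}
because $X_\theta\leq Y_\theta$ and $X_\theta<b(1)$. Since $0<C_1<1$, we conclude that
\begin{equation}
\label{eq:GapBound}
g_{\tau^*_u}\leq\Gamma_1\coloneqq\Gamma-\tfrac{1}{2}\gamma\delta C_1<\Gamma\qquad\text{on $\{\tau^*_u<\infty\}$}.
\end{equation}

Next, consider any time $t$ with $A_t\geq a-\delta$. If $A^*_t\leq a+\delta$, or $A^*_t=A_t$, or $R_t=0$, then $g_t\leq\Gamma_0$. Otherwise, take $u\in\mathcal{D}$ with $a\vee A_t<u<A^*_t$, so that $\theta\coloneqq\tau^*_u\leq t$. Then
\begin{equation*}
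\frac{f(R_t(1-u))}{f(R_t(1-A_t))}\leq\frac{f(R_\theta(1-u))}{f(R_\theta(1-A_t))}\leq\frac{f(R_\theta(1-A^*_\theta))}{f(R_\theta(1-A_\theta))}=g_\theta\leq\Gamma_1.
\end{equation*}
The first inequality follows from \eqref{eq:Elasticity}, or from $R_t=R_\theta=1$ if $R$ takes only the values $0$ and $1$. The second holds because $A^*_\theta\geq u$ and $A_\theta\leq A_t$, and the third is \eqref{eq:GapBound}. Letting $u\uparrow A^*_t$ gives $g_t\leq\Gamma_1$. Hence $N(a-\delta)\leq\max\{\Gamma_0,\Gamma_1\}<\Gamma$, which proves \eqref{eq:Induction}.
\end{proof}

Taking $R\equiv1$ shows that margin risk alone never produces more than one equilibrium price, whatever the price impact and however many levels clear.

\subsection{The elasticity condition cannot be weakened}
Partial recall is a different matter. A recalled trader pays a price that depends on how many others have already left, and this can make a run self-fulfilling.

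\begin{theorem}
\label{thm:Sharp}
If $f$ does not have non-decreasing elasticity, there is a market with price impact function $f$ and identical collateral budgets that has two distinct equilibrium prices.
\end{theorem}
\begin{proof}
Choose $q_1$, $q_2$ and $\vartheta$ violating \eqref{eq:Elasticity}, and then choose $d$ with
\begin{equation}
\label{eq:d}
(1-\vartheta)\frac{f(\vartheta q_2)}{f(q_2)}<d<(1-\vartheta)\frac{f(\vartheta q_1)}{f(q_1)}.
\end{equation}
Let $T$ be a unit exponential time independent of $B$, and let $\mathfrak{F}$ be generated by $B$ and $\ind{\{T\leq t\}}$. Take $r=\sigma=Y_0=1$ and $b\equiv2\e^L$, and put $S\coloneqq T\wedge\inf\{t\geq0\,|\,|\ln Y_t|\geq L\}$. The drift rate is $2-d$ before $S$, and $-M$ afterwards. The process $R$ starts at $q_2$, drops to $\vartheta q_2$ at time $S$ if $S=T$, and is otherwise constant. The positive constants $L$, $M$ and $\kappa<1$ are chosen below. All traders have the same deadline $\bz=\inf\{t\geq0\,|\,Y_t\geq2\e^L\}>S$.

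\emph{An equilibrium with a run at time zero.} Let $\tau_u\coloneqq0$ for $u\leq1-q_1/q_2$, and $\tau_u\coloneqq\infty$ otherwise. With $h(x)\coloneqq f(q_1)(1-x^2/L^2)$, define a process $H$ on $[0,S]$ by
\begin{equation*}
H_t\coloneqq\e^{-t}Y_th(\ln Y_t)\quad\text{for $t<T$},\qquad H_T\coloneqq(1-\vartheta)\e^{-T}Y_Tf(\vartheta q_1).
\end{equation*}
Its drift is
\begin{equation*}
\e^{-t}Y_t\Bigl((1-\vartheta)f(\vartheta q_1)-dh+\bigl(\tfrac{5}{2}-d\bigr)h'+\tfrac{1}{2}h''\Bigr),
\end{equation*}
with $h$ and its derivatives evaluated at $\ln Y_t$. On $[-L,L]$ we have $h\leq f(q_1)$, while $h'$ and $h''$ are $O(1/L)$. By \eqref{eq:d}, we can fix $L$ so large that $H$ is a bounded submartingale. Keeping only the payments made before $S$ or upon recall at $T$, and noting that $h(\pm L)=0$, we get
\begin{equation*}
W^X(0,\eta)\geq\E(H_{\eta\wedge S})\geq f(q_1)\geq p_0(u),
\end{equation*}
for all $\eta\leq\bz$ and $u\leq1-q_1/q_2$. The profile is therefore defensible, so $X^*_0\geq f(q_1)$. This holds for all $M$ and $\kappa$.

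\emph{An equilibrium without a run.} Apply Theorem~\ref{thm:Main} to the market that starts at time $S$, with filtration $(\F_{S+t})_{t\geq0}$, and add $S$ to the resulting stopping times. This gives a sorted profile with $S\leq\tau_u\leq\bz$, such that $W^X(S,\tau_u)\leq W^X(S,\eta)$ for almost every $u$ and all stopping times $\eta\in[S,\bz]$. After $S$, the process $Y^{1+2M}$ is a martingale, so $Y$ doubles with conditional probability at most $2^{-1-2M}$. Taking $\eta=(S+1)\wedge\bz$ and using $X\leq Y$, we obtain
\begin{equation*}
W^X(S,\tau_u)\leq\kappa+\e^{-M}Y_S+2^{-2M}\e^L.
\end{equation*}
By \eqref{eq:d}, we can fix $\varepsilon\in(0,f(1))$ with $(1-\vartheta)f(\vartheta q_2)-df(q_2)+2\varepsilon\leq0$. Choose $\kappa$ small and $M$ large, so that $\kappa\leq\varepsilon\e^{-L}$ and $W^X(S,\tau_u)\leq\varepsilon Y_S$. Since $X_S\geq f(1)Y_S$, it follows that $\tau_u>S$ for almost every $u$. Hence $A_S=0$.

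Define $\widetilde{H}$ on $[0,S]$ by
\begin{equation*}
\widetilde{H}_t\coloneqq\e^{-t}\bigl(f(q_2)Y_t-\kappa\bigr)\quad\text{for $t<T$},\qquad
\widetilde{H}_T\coloneqq\e^{-T}\Bigl(\bigl((1-\vartheta)f(\vartheta q_2)+\vartheta\varepsilon\bigr)Y_T-\kappa\Bigr).
\end{equation*}
Its drift is $\e^{-t}\bigl(((1-\vartheta)f(\vartheta q_2)-df(q_2)+\vartheta\varepsilon)Y_t+\kappa\bigr)\leq0$, so it is a bounded supermartingale. With $z\coloneqq(1-q_2)(f(q_2)-\kappa)$, we have $Z=z+q_2\widetilde{H}$ before $S$, while \eqref{eq:ZW} gives $\E(Z_{\tau_u}\,|\,\F_S)\leq z+q_2\widetilde{H}_S$. So stopping before $S$ is no better than $\tau_u$ either. By Theorem~\ref{thm:Reduction}, the profile is an equilibrium. Its initial price is $f(q_2)<f(q_1)\leq X^*_0$.
\end{proof}

\subsection{When the price can jump}
The next result shows that an equilibrium price jump after time zero needs a recall wave or a discontinuous arrival of information. When the price is unique, irrelevant information does not count.

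\begin{theorem}
\label{thm:Jumps}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item
Suppose every bounded $\mathfrak{F}$-martingale is almost surely continuous wherever $R$ is. Then every equilibrium price is almost surely continuous at each $t>0$ at which $R$ is continuous.
\item
Suppose one of the uniqueness conditions in Theorem~\ref{thm:Main} holds. Let $\mathfrak{G}\subseteq\mathfrak{F}$ be a filtration satisfying the usual conditions, for which $B$, $\mu$, $\sigma$, $Y$ and $R$ are progressively measurable, and whose martingales are $\mathfrak{F}$-martingales. Then the equilibrium prices for $\mathfrak{F}$ and $\mathfrak{G}$ coincide.
\end{enumerate}
\end{theorem}
\begin{proof}
(a): We may assume that the equilibrium is sorted. For $u\in\mathcal{D}$, let $M^u$ be the c\`adl\`ag martingale with terminal value $Z_{\tau_u}$. By \eqref{eq:ZW} and \eqref{eq:Opt1}, $M^u\leq Z$ on $[0,\tau_u)$. Suppose $X$ jumps at a time $t>0$ at which $R$ is continuous. Then $R_t>0$ and $A_{t-}<A_t$, and any $u\in\mathcal{D}\cap(A_{t-},A_t)$ has $\tau_u=t$. Consequently, $Z_t=M^u_t=M^u_{t-}\leq Z_{t-}$. But $\Delta Z_t>0$ by \eqref{eq:Z}, a contradiction.

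(b): Take a sorted equilibrium for $\mathfrak{G}$, and a regular trader $u$. The lower Snell envelope of $Z_{\cdot\wedge\bz_u}$ in $\mathfrak{G}$ has initial expectation $\E(Z_{\tau_u})$, and it remains a submartingale in $\mathfrak{F}$. So $\E(Z_\eta)\geq\E(Z_{\tau_u})$ for every $\mathfrak{F}$-stopping time $\eta\leq\bz_u$. By Theorem~\ref{thm:Reduction}, the profile is also an equilibrium for $\mathfrak{F}$, and uniqueness completes the proof.
\end{proof}

For example, let $Y$ be a geometric Brownian motion with a constant initial value, let $R_t=\e^{-\lambda t}$, and let $f$ have non-decreasing elasticity. Whatever else the traders observe, the price is adapted to $B$ and is continuous after a possible run at time zero. This is true even if they all share the same margin barrier.

\section{Comparative Statics and the Limit to Arbitrage}
\label{Sec6}
\subsection{The impact of a change in the distribution of collateral}
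More collateral lowers the price along every path.

\begin{proposition}
\label{prop:Collateral}
Suppose two markets differ only in their collateral budgets, with $c\leq\tilde{c}$. Then their largest equilibrium prices satisfy $\widetilde{X}^*\leq X^*$.
\end{proposition}
\begin{proof}
The deadlines $\bz_u$ are later under $\tilde{c}$. A profile that is defensible under $\tilde{c}$ is therefore defensible under $c$, and Lemma~\ref{lem:Max} applies.
\end{proof}

\subsection{An explicit equilibrium under market-wide recall}
We now assume that $\mu$, $\sigma$ and $Y_0$ are constants, and that $R_t=\ind{\{t<\rho_0\}}$, where $\rho_0$ is exponential with rate $\lambda>0$ and independent of $B$. The filtration is generated by $B$ and $R$. By Theorem~\ref{thm:Main}, the equilibrium price $X$ is unique for every $f$. Write $\bar{c}\coloneqq c(1)$ and $\bar{b}\coloneqq\kappa+\bar{c}$, and let $\hat{\tau}\coloneqq\inf\{t\geq0\,|\,Y_t\geq\bar{b}\}$. A lone trader with budget $\bar{c}$, who faces the price $Y$, has the value function
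\begin{equation*}
\widetilde{V}(y)\coloneqq\sup_{\eta\leq\hat{\tau}\wedge\rho_0}\E_y\bigl(\e^{-r\eta}(\kappa-Y_\eta)\bigr).
\end{equation*}
His option to wait is worth $U(y)\coloneqq\widetilde{V}(y)-(\kappa-y)$.

Glover and Hulley (2019, Lemma~4.1 and Theorem~4.3) solved this problem as follows. If $\mu\geq r\bar{c}/\bar{b}$, then $U\equiv0$. Otherwise $U$ vanishes outside an interval $(z_*,\bar{b})$, on which
\begin{equation*}
U(y)=F(y)-F(z_*)\frac{\Phi(y,\bar{b})}{\Phi(z_*,\bar{b})}-F(\bar{b})\frac{\Phi(z_*,y)}{\Phi(z_*,\bar{b})}>0.
\end{equation*}
Here
\begin{equation*}
F(y)\coloneqq\frac{(r-\mu)y}{\lambda+r-\mu}-\frac{r\kappa}{\lambda+r}
\qquad\text{and}\qquad
\Phi(x,y)\coloneqq x^{\beta_-}y^{\beta_+}-x^{\beta_+}y^{\beta_-},
\end{equation*}
where $\beta_-<0<\beta_+$ are the roots of $\frac{1}{2}\sigma^2\beta(\beta-1)+\mu\beta=\lambda+r$. The threshold $z_*\in(0,r\kappa/(r-\mu))$ is determined by $U'(z_*+)=0$. In both cases, $\widetilde{V}$ is $C^1$ and piecewise $C^2$ on $(0,\bar{b})$, where it satisfies
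\begin{equation}
\label{eq:VI}
\tfrac{1}{2}\sigma^2y^2\widetilde{V}''(y)+\mu y\widetilde{V}'(y)-(\lambda+r)\widetilde{V}(y)+\lambda(\kappa-y)\leq0,
\end{equation}
with equality wherever $U>0$. The function $U$ turns out to govern the whole market.

\begin{theorem}
\label{thm:Explicit}
Under the assumptions of this subsection, the equilibrium price satisfies
\begin{equation}
\label{eq:Limit}
1-\frac{X_t}{Y_t}\leq\min\biggl\{1-f(1),\,\min_{s\leq t}\frac{U(Y_s)}{Y_s}\biggr\},
\end{equation}
for all $t<\rho_0$. Suppose in addition that
\begin{equation}
\label{eq:Crowded}
b(u)\geq f(1-u)\,\bar{b},\qquad\text{for all $u\in(0,1)$}.
\end{equation}
Then \eqref{eq:Limit} holds with equality, the times
\begin{equation}
\label{eq:ExplicitTimes}
\tau_u\coloneqq\inf\bigl\{t\geq0\,\big|\,U(Y_t)\leq\bigl(1-f(1-u)\bigr)Y_t\bigr\}\wedge\rho_0
\end{equation}
form an equilibrium, and every trader in it has the expected profit $\widetilde{V}(Y_0)$.
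\end{theorem}
\begin{proof}
Assume \eqref{eq:Crowded}. Then $\xi^u_t=Y_t/\bar{b}$ for $t<\rho_0$, so $\bz_u=\hat{\tau}\wedge\rho_0$ for every $u$. The profile \eqref{eq:ExplicitTimes} is sorted, and its price satisfies \eqref{eq:Limit} with equality. Since $U(Y)>0$ before $\tau_u$, we have $\tau_u\leq\bz_u$. Moreover, $X\geq Y-U(Y)$ before $\rho_0$, with equality at $\tau_u$ if $\tau_u<\rho_0$, because the running minimum in \eqref{eq:Limit} is attained at that time. Finally, $X_{\rho_0}=Y_{\rho_0}$. Hence the process
\begin{equation*}
K_t\coloneqq-\ind{\{t<\rho_0\}}\e^{-rt}\widetilde{V}(Y_t)+\ind{\{t\geq\rho_0\}}\e^{-r\rho_0}(Y_{\rho_0}-\kappa)
\end{equation*}
satisfies $K\leq Z$ and $K_{\tau_u}=Z_{\tau_u}$. By the It\^o--Tanaka formula and \eqref{eq:VI}, $K$ is a bounded submartingale up to $\bz_u$ and a martingale up to $\tau_u$. Therefore
\begin{equation*}
\E(Z_{\tau_u})=-\widetilde{V}(Y_0)\leq\E(K_\eta)\leq\E(Z_\eta),
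\end{equation*}
for all $\eta\leq\bz_u$. By Theorem~\ref{thm:Reduction}, the profile is an equilibrium.

For general budgets, compare the market with the one in which everyone has the budget $\bar{c}$. The latter satisfies \eqref{eq:Crowded}, so \eqref{eq:Limit} follows from Proposition~\ref{prop:Collateral}.
\end{proof}

Condition~\eqref{eq:Crowded} says that the dispersion of collateral is small relative to the price impact. The traders then leave gradually, whenever $U(Y)/Y$ reaches a new low, either to take profits or to cut losses. Between time zero and recall, nobody reaches his own barrier, since trader $u$ pays $f(1-u)Y_{\tau_u}<f(1-u)\bar{b}\leq b(u)$. Margin risk nevertheless shapes the entire price path. It does so only through the largest budget, so that adding collateral to weaker traders, up to that budget, has no effect. Every trader earns what he would earn if he had the largest budget and all the others had already covered.

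\subsection{The impact of crowding}
The running minimum in \eqref{eq:Limit} does not involve $f$. It therefore caps the price correction that short sellers can deliver in the market of the previous subsection, no matter how large their positions are. Margin risk and recall risk each impose a simple limit of their own.

For margin risk, suppose the traders sold at the price $\kappa=f(1)Y_0$ that their own sales produced. Under \eqref{eq:Crowded}, Theorem~\ref{thm:Explicit} shows that a positive mass of them covers at once if and only if $\widetilde{V}(Y_0)<0$. For any distribution of budgets, all of them cover at once if $Y_0-\kappa\geq\bar{c}$, since then $U(Y_0)=0$. Short sellers thus cannot sustain an initial price reduction larger than the collateral per share of the strongest among them.

For recall risk, suppose $\mu<r$, since otherwise $U\equiv0$. Then $\e^{-rt}Y_t$ is a positive supermartingale, and so
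\begin{equation*}
y-U(y)\geq\inf_{\eta\leq\rho_0}\E_y(\e^{-r\eta}Y_\eta)=\E_y(\e^{-r\rho_0}Y_{\rho_0})=\frac{\lambda y}{\lambda+r-\mu}.
\end{equation*}
By \eqref{eq:Limit}, the proportional price reduction never exceeds $(r-\mu)/(\lambda+r-\mu)$, whatever the collateral budgets and the price impact.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{0.6ex}

Anderson, A., L. Smith, and A. Park (2017). Rushes in large timing games. \emph{Econometrica} 85(3), 871--913.

Bernardo, A. E. and I. Welch (2004). Liquidity and financial market runs. \emph{Quarterly Journal of Economics} 119(1), 135--158.

Carmona, R., F. Delarue, and D. Lacker (2017). Mean field games of timing and models for bank runs. \emph{Applied Mathematics and Optimization} 76, 217--260.

Cosso, A., L. D'Andolfi, and R. Dumitrescu (2026). A new probabilistic approach for mean field games of optimal stopping. arXiv:2607.21062.

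D'Avolio, G. (2002). The market for borrowing stock. \emph{Journal of Financial Economics} 66, 271--306.

Delarue, F., S. Nadtochiy, and M. Shkolnikov (2022). Global solutions to the supercooled Stefan problem with blow-ups: regularity and uniqueness. \emph{Probability and Mathematical Physics} 3(1), 171--213.

Dellacherie, C. and P.-A. Meyer (1982). \emph{Probabilities and Potential B}. North-Holland.

Ekstr\"om, E. and Y. Wang (2022). Stopping problems with an unknown state. arXiv:2206.10973.

Feinstein, Z. (2022). Clearing prices under margin calls and the short squeeze. arXiv:2102.02176.

Ferrari, G. and A. Pajola (2025). Existence of strong randomized equilibria in mean-field games of optimal stopping with common noise. arXiv:2507.19123.

Frankel, D. and A. Pauzner (2000). Resolving indeterminacy in dynamic settings: the role of shocks. \emph{Quarterly Journal of Economics} 115(1), 285--304.

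Fudenberg, D. and J. Tirole (1985). Preemption and rent equalization in the adoption of new technology. \emph{Review of Economic Studies} 52(3), 383--401.

Glover, K. and H. Hulley (2019). Short selling with margin risk and recall risk. arXiv:1903.11804.

He, X., X. Tan, and J. Zou (2023). A mean-field version of Bank--El Karoui's representation of stochastic processes. arXiv:2302.03300.

Ishii, H. (1987). Perron's method for Hamilton--Jacobi equations. \emph{Duke Mathematical Journal} 55(2), 369--384.

Krugman, P. (1979). A model of balance-of-payments crises. \emph{Journal of Money, Credit and Banking} 11(3), 311--325.

Morris, S. and H. S. Shin (2004). Liquidity black holes. \emph{Review of Finance} 8(1), 1--18.

Nutz, M. (2018). A mean field game of optimal stopping. \emph{SIAM Journal on Control and Optimization} 56(2), 1206--1221.

Shleifer, A. and R. W. Vishny (1997). The limits of arbitrage. \emph{Journal of Finance} 52(1), 35--55.

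Zimbidis, I. and R. Sircar (2026). Negative oil \& nickel squeeze: a feedback model for extreme commodity futures prices. arXiv:2610.00951.

\endgroup
\end{document}
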